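# Boolean Versus Linear Decompositions of Binary Matrices: Rounding Guarantees and Optimal Rates for Quantized Monge Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the approximation power of the *Boolean* decomposition of a binary matrix with that of its linear competitors. First, any nonnegative factorization with $K$ terms and factor entries in $[0,1]$ can be rounded to a Boolean decomposition with $K^{O_\eta(\log\log K)}$ terms and at most $2+\eta$ times the squared error. This holds for every binary matrix, whatever its size, and the constant 2 is optimal. For the clipped *post-nonlinear* model, $K^{O_\eta(\log K)}$ terms suffice. Second, we consider matrices obtained by thresholding a Monge matrix. They include all 1-bit quantized mixtures of two nonnegative sources, and of any number of sources that are monotone in common row and column orders. On this class, the worst-case error of $R$ Boolean terms is $R^{-2/3+o(1)}$, whereas that of the SVD, of NMF and of the binary decomposition is $\Theta(R^{-1/2})$. No smoothness, margin or randomness of the sources is assumed.

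*Keywords:* Boolean factorization, post-nonlinear mixture, 1-bit quantization, Monge matrix, low-rank approximation

## 1. Introduction

A binary matrix can be approximated by a sum of rank-1 terms that are real, nonnegative or binary, or by the logical OR of binary rank-1 terms. Miron, Diop, Larue, Robin and Brie [1] argued for the last option, because it lets the terms overlap. They computed it through a post-nonlinear model $X\approx\Phi(WH^{\mathsf T})$, and they named 1-bit quantized data as a main application. They expected nonnegative matrix factorization (NMF) to fit better at equal rank, and were surprised to find similar errors in simulation. This raises two questions. How much worse than NMF can a Boolean decomposition be? And can it be substantially better on quantized mixtures?

Many algorithms solve a continuous problem and then make its solution binary [1, 2, 3, 4]. For exact factorizations nothing is lost, since the Boolean rank is at most the nonnegative rank [5]. That argument uses only the supports of the factors, and it fails as soon as the fit is approximate. Sampling arguments from complexity theory [6, 7] lead to additive errors, which can be far larger than the error of a good fit.

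Quantized low-rank matrices are studied in data mining under the name of rounding rank [8]. For points and halfspaces in $\mathbb R^d$, grouping similar rows into $R$ classes gives error $O(R^{-1/d})$ [9], and the same exponent governs regularity partitions [10]. The benefit of overlap was noticed in range searching. For *uniformly distributed* points, the construction of da Fonseca and Mount [11] corresponds to the rate $R^{-2/(d+1)}$. Lower bounds for covers without false positives appear in [12, 13]. For arbitrary points, we know of no published improvement on the partition exponent, even in the plane.

**Contributions:** We answer the first question for factors with entries in $[0,1]$, the normalization used in [1]. An almost polynomial increase of the rank reduces the loss to a factor $2+\eta$, independently of the dimensions (Theorem 3.1). We answer the second question for *quantized Monge mixtures*, which include arbitrary planar point–halfplane matrices. Here $R$ Boolean terms achieve error $R^{-2/3}$ up to logarithmic factors (Theorem 4.2). This exponent is optimal even when false positives are allowed (Theorem 5.1), and no linear decomposition improves on $R^{-1/2}$ in the worst case (Theorem 5.2). Mixtures of many sources without a common order are not covered by the second result.

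Section 2 defines the errors and the mixture model. Section 3 treats rounding. Section 4 constructs the Boolean decomposition of a quantized Monge mixture, and Section 5 proves the lower bounds. Section 6 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$. A *block* is a product $A\times B$ of a row set and a column set. It is *all-ones* if $X=1$ on it. For an interval $I$, the relation $i<I$ means that $i$ precedes every element of $I$. Constants in $O_\eta(\cdot)$ depend only on $\eta$.

## 2. Approximation errors of binary matrix decompositions

For $X\in\{0,1\}^{N\times M}$, let

$$\mathrm{Err}_S(X,R)=\min_Y\frac{\|X-Y\|_{\mathsf F}^2}{NM}.$$

When $S$ is $\mathbb R$, $\mathbb R_+$ or $\{0,1\}$, the matrix $Y$ is a sum of $R$ rank-1 terms with factor entries in $S$. When $S=\mathbb B$, it is the OR of $R$ binary rank-1 terms, that is, the indicator of a union of $R$ blocks. Clearly

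$$\mathrm{Err}_{\mathbb R}\le \mathrm{Err}_{\mathbb R_+}\le \mathrm{Err}_{\{0,1\}}. \tag{1}$$

**Definition 2.1 (Quantized Monge mixture).** A real matrix $G$ is *Monge* if

$$G_{ij}+G_{i'j'}\le G_{ij'}+G_{i'j}\qquad (i\le i',\ j\le j').$$

A binary matrix $X$ is a *quantized Monge mixture* (QMM) if, after permuting its rows and columns, $X_{ij}=\mathbf 1[G_{ij}>0]$ for a Monge matrix $G$.

The difference of two rows of a Monge matrix is a monotone sequence, and so is the difference of two columns. The class of QMMs is closed under transposition, taking submatrices, and repeating rows or columns. It contains the following examples.

- *Any number of monotone sources.* Let $X_{ij}=\mathbf 1[\sum_k W_{ik}H_{jk}>u_i+v_j]$, with arbitrary $u$ and $v$. If one row order makes all columns of $W$ nonincreasing, and one column order makes all columns of $H$ nondecreasing, then $X$ is a QMM.
- *Two arbitrary nonnegative sources.* Let $X_{ij}=\mathbf 1[W_{i1}H_{j1}+W_{i2}H_{j2}>\tau]$. By raising $\tau$ slightly and then perturbing $H$, we may assume $H_{j1}>0$. Dividing by $H_{j1}$ gives the previous example with one source.

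The $3\times3$ example of [1], with Boolean rank 2 and real rank 3, is a QMM. To see this, take $G_{ij}=3/2-(i-j)^2$ and reverse the columns.

**Lemma 2.1 (Representative rows).** *Let $X$ be a QMM and $0<\varepsilon\le1$. There are $O(\varepsilon^{-2})$ rows of $X$ such that every row is within Hamming distance $\varepsilon M$ of one of them. Consequently $\mathrm{Err}_{\{0,1\}}(X,R)=O(R^{-1/2})$.*

*Proof.* On three columns taken in order, the patterns $101$ and $010$ cannot both occur, since the difference of the corresponding rows of $G$ would not be monotone. So the rows have VC dimension at most 2. By Haussler's packing theorem [9], a family of VC dimension $d$ whose members are more than $\varepsilon M$ apart has at most $e(d+1)(2e/\varepsilon)^d$ members. Take a maximal such family of rows. Replacing each row by a representative gives a binary decomposition with one term per representative. □

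## 3. Rounding nonnegative and post-nonlinear relaxations

In this section $X$ is an arbitrary binary matrix. Let $W\in[0,1]^{N\times K}$ and $H\in[0,1]^{M\times K}$, with $K\ge3$. Put $Z=WH^{\mathsf T}$ and $\bar Z=\min(1,Z)$, entry by entry. The matrix $\bar Z$ is the piecewise linear post-nonlinear model of [1] with its parameter $\delta$ set to zero.

Fix $0<\eta\le1/40$ and $0<\gamma\le1/4$. Let $m\ge2$ be the least integer with $32e^{-\eta(m-2)}\le\eta$ and $(1+\eta)^m\ge\ln(1/\gamma)$. Then $m=O_\eta(1+\log\log(1/\gamma))$.

A *basic block* is $\{i:W_{ik}>s\}\times\{j:H_{jk}>s'\}$, where $k\in[K]$ and $s,s'\in[0,1]$ are independent and uniform. It contains $(i,j)$ with probability $Z_{ij}/K$. Draw $\theta$ uniformly from $[1/4,3/4]$. Let $Y$ be the indicator of the union of $\lceil (K/\theta)^m\rceil\le2(4K)^m$ independent blocks, each the intersection of $m$ independent basic blocks. This is witness sampling in the spirit of [6, 7].

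**Lemma 3.1 (Rounding with additive error).** *For every entry:*

(a) $\Pr(Y_{ij}=1)\le(2+O(\eta))\bar Z_{ij}^2$;

(b) $\Pr(Y_{ij}=0\mid\theta)\le\gamma$ *whenever* $Z_{ij}\ge(1+\eta)\theta$;

(c) $\Pr\big((1+\eta)\theta>\bar Z_{ij}-\eta\big)\le(2+O(\eta))(1-\bar Z_{ij})^2$.

*Hence* $\Pr(Y_{ij}\ne X_{ij})\le(2+O(\eta))(X_{ij}-\bar Z_{ij})^2+\gamma$.

*Proof.* Write $z=Z_{ij}$ and $\bar z=\bar Z_{ij}$. Since $2v-\frac12\le2v^2$, we have $\Pr(\theta<v)\le2v^2$ and $\Pr(\theta>1-v)\le2v^2$ for $v\ge0$.

For (a), we may assume $z<1$. The event $\theta<z/(1-\eta)$ has probability at most $2z^2/(1-\eta)^2$. Outside it, a union bound shows that the entry is covered with probability at most $2(z/\theta)^m\le32(1-\eta)^{m-2}z^2\le\eta z^2$.

For (b), the conditional probability is at most $\exp(-(z/\theta)^m)\le\gamma$.

The event in (c) implies $\theta>\bar z-2\eta$. This is impossible unless $\bar z\le0.8$, in which case $1-\bar z+2\eta\le(1+10\eta)(1-\bar z)$. □

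The additive loss $\gamma NM$ must now be removed. For NMF we do this by confining the sampling to a region whose area is comparable to the error itself.

**Theorem 3.1 (Rounding with relative error).** *For every $\eta>0$:*

(i) *there is a Boolean decomposition $Y$ with $K^{O_\eta(\log\log K)}$ terms and $\|X-Y\|_{\mathsf F}^2\le(2+\eta)\|X-Z\|_{\mathsf F}^2$;*

(ii) *there is one with $K^{O_\eta(\log K)}$ terms and $\|X-Y\|_{\mathsf F}^2\le(2+\eta)\|X-\bar Z\|_{\mathsf F}^2$.*

*In neither case is a factor below 2 attainable with a number of terms independent of $N$ and $M$.*

*Proof.* It suffices to obtain the factor $2+O(\eta)$ for $\eta\le1/40$.

*Part (i).* Let $\mathcal E=\|X-Z\|_{\mathsf F}^2$ and $\zeta=1/(8K^2)$. Call an entry *sharp* if $Z_{ij}$ is within $\zeta$ of $\{0,1\}$. Let $Y^0$ be the Boolean product obtained by thresholding $W$ and $H$ at $1/(2K)$. It equals 1 where $Z\ge1/2$, and 0 where $Z<1/(4K^2)$. So at a sharp entry it equals the nearest integer to $Z_{ij}$, and its error there is at most $2(X_{ij}-Z_{ij})^2$.

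The matrix $P_{ij}=Z_{ij}(1-Z_{ij})$ has rank at most $2K^2$, and $\|P\|_{\mathsf F}^2\le K^2\mathcal E$. Let $P=\sum_l\sigma_lu_lv_l^{\mathsf T}$ be its SVD. A non-sharp entry has $|P_{ij}|\ge\zeta/2$, so $\sigma_l|u_{li}v_{lj}|\ge\kappa:=\zeta/(4K^2)$ for some $l$. It therefore lies in one of the blocks

$$A_{la}\times B_{la}=\{i:2^a\le|u_{li}|<2^{a+1}\}\times\{j:\sigma_l|v_{lj}|\ge\kappa2^{-a-1}\},\qquad a\in\mathbb Z.$$

Put $p_{la}=\sum_{i\in A_{la}}u_{li}^2$, so that $|A_{la}|\le p_{la}4^{-a}$. Summing a geometric series for each $(l,j)$ gives

$$\sum_{l,a}4^{-a}|B_{la}|\le6\|P\|_{\mathsf F}^2/\kappa^2\le D\mathcal E,\qquad D:=6K^2/\kappa^2.$$

Hence the blocks with $p_{la}\le\eta/D$ have total area at most $\eta\mathcal E$. Call the other blocks *heavy*. There are at most $t=2K^2D/\eta$ of them, each of area at most $D\mathcal E$.

Assign each row to a smallest row set of a heavy block containing it. Rows in no such set form one further group. Group the columns in the same way. This partitions the matrix into at most $(t+1)^2$ parts. A part that meets a heavy block $A\times B$ has at most $|A|$ rows and at most $|B|$ columns, by the choice of smallest sets. So the parts meeting heavy blocks have total area at most $t^2D\mathcal E$.

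On these parts use Lemma 3.1 with $\gamma=\eta/(t^2D)$, for which $m=O_\eta(\log\log K)$. On the other parts use $Y^0$; they contain at most $\eta\mathcal E$ non-sharp entries. Restricting the blocks to each part gives at most $2(t+1)^2(4K)^m$ terms. The expected error is at most $(2+O(\eta))\mathcal E$.

*Part (ii).* Round the entries of $W$ and $H$ down to multiples of $\eta/(2K)$. The new product $Z'$ satisfies $Z-\eta\le Z'\le Z$. There are at most $T=(1+2K/\eta)^{2K}$ distinct pairs formed by a row of $W$ and a row of $H$. Apply the sampling to $Z'$ with $\gamma=\eta/T$, so that $m=O_\eta(\log K)$.

By (b), with probability at least $1-\eta$, all entries with $Z'_{ij}\ge(1+\eta)\theta$ are covered. On this event, a one of $X$ can be missed only if the event in (c) occurs. By (a) and (c), the conditional expected error is at most $(2+O(\eta))\|X-\bar Z\|_{\mathsf F}^2$.

*Optimality.* Let $X$ be a uniformly random $N\times N$ binary matrix. The constant matrix $1/2$ has error $N^2/4$. There are at most $2^{2NR}$ Boolean decompositions with $R$ terms. By Hoeffding's inequality, for some $X$ they all have error at least $N^2/2-O(\sqrt{RN^3})$. Let $N\to\infty$. □

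**Remark 3.1 (A dead zone destroys the guarantee).** For $\delta>0$, the nonlinearity of [1] sends all values below $\delta$ to zero. Take $q=\lceil2/\delta\rceil$ and $n=\lfloor e^{\delta^2\ell/4}\rfloor$. By Hoeffding's inequality, there are $n$ words in $[q]^\ell$ that pairwise agree in fewer than $\delta\ell$ positions. Their one-hot encodings, scaled by $\ell^{-1/2}$, fit the $n\times n$ identity exactly with $K=q\ell$. Yet every Boolean decomposition with fewer than $n$ terms has positive error. So part (ii) fails for every fixed $\delta>0$.

## 4. Boolean decomposition of quantized Monge mixtures

Until Theorem 4.2, $X=\mathbf 1[G>0]$ is $n\times n$, $G$ is Monge, and $n\ge2$ is a power of two. Put $L=\log_2(2n)$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le CL^Cb$ for an absolute constant $C$.

We start from a cover by many small blocks. It is a Monge version of a standard fact about halfplanes (see [14]), and it is proved in Appendix A.

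**Lemma 4.1 (Cover by small blocks).** *For every power of two $r$, there are all-ones blocks $A\times B$ with $\sum(|A|+|B|)\lesssim nr$ that cover all but $\lesssim n^2/r^2$ ones.*

The task is to merge many small blocks into a single all-ones block. For well-distributed points this can be done with explicit convex shapes, as in [11], and as in [15] for nonnegative rank. We use instead paths that alternate between rows and columns. Counting such paths by their endpoints recalls the convex chains of Dey [16].

### 4.1. Tight entries and layers

A *cell* is a product $I\times J$ of dyadic subintervals of $[n]$. Its *shape* is $(|I|,|J|)$, and its *halves* are obtained by halving $I$ or $J$.

**Definition 4.1 (Tight entry).** An entry $(p,q)\in I\times J$ with $X_{pq}=1$ is *tight* in this cell if

$$X_{iq}=X_{pj}=1\ \Longrightarrow\ X_{ij}=1$$

whenever $i<I$ and $j>J$, or $i>I$ and $j<J$.

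**Definition 4.2 (Layer).** A *layer* is a family of all-ones blocks, each contained in a cell of one fixed shape and consisting of entries tight in that cell. Two blocks in the same cell must share no row and no column.

**Lemma 4.2 (Few layers suffice).** *There are $\lesssim1$ layers with the following property. The entries of any all-ones block can be assigned to blocks of these layers that contain them, so that each row and each column uses $\lesssim1$ layer blocks.*

*Proof.* For a pivot $(a,b)$, put $G^{ab}_{ij}=G_{ib}+G_{aj}-G_{ab}$. Two applications of the Monge inequality give

$$G^{a'b'}_{ij}\le G^{ab}_{ij}\le G_{ij}\quad\text{if } a'\le a\le i\text{ and } j\le b\le b'. \tag{2}$$

The same holds when all four index inequalities are reversed.

The *pivots* of the cell $[i_0,i_1]\times[j_0,j_1]$ are $(i_0,j_1)$ and $(i_1,j_0)$. An entry of the cell is *certified* there if $G^{ab}_{ij}>0$ for one of these pivots. By (2), a certified entry is a one. A one $(p,q)$ that is not certified is tight. Indeed, for $(i,j)$ as in Definition 4.1, (2) gives $G^{ij}_{pq}\le0$, that is, $G_{ij}\ge G_{iq}+G_{pj}$. In the root cell $[n]^2$, every one is vacuously tight.

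*Construction of the layers.* Call a family of blocks *diagonal* if its members share no row and no column. A set $\{(i,j):\varphi(i)>\psi(j)\}$ is a union of $L$ diagonal families. To see this, replace the at most $2n$ values by their ranks, putting rows first in ties, and write the ranks in binary. Classify a pair by its first differing bit, and form one block for each common prefix. The same holds for the complementary set. So an intersection of three such sets is a union of $L^3$ diagonal families.

Fix a cell $\mathcal C$, one of its halves $\mathcal C'$, and one pivot of $\mathcal C'$. Consider the entries of $\mathcal C'$ that are certified by this pivot but are not certified in $\mathcal C$. Each $G^{ab}_{ij}$ is a function of $i$ plus a function of $j$, so these entries form such a triple intersection. They are tight in $\mathcal C$. Form one layer for each choice of the shape of $\mathcal C$, the half, the pivot and the index of the diagonal family. Add layers in the same way for the entries certified in the root. This gives $O(L^5)$ layers.

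*The assignment.* Let $A\times B$ be all-ones. Take a median row $a\in A$, and a column $b\in B$ minimizing $G_{ab}$. Then $G^{ab}_{ij}\ge G_{ib}>0$ throughout $A\times B$.

Partition each of the quadrants $\{i\ge a,\,j\le b\}$ and $\{i\le a,\,j\ge b\}$ into cells, using at most $L$ dyadic intervals on each side. By (2), the entries of $A\times B$ in these quadrants are certified in their cells. Recurse on the two remaining parts of $A\times B$, given by $\{i<a,\,j<b\}$ and $\{i>a,\,j>b\}$.

The recursion has depth at most $L$, and parts at the same depth share no row or column. Thus every entry receives a cell in which it is certified, and each row or column uses $O(L^2)$ cells.

Join each such cell to the root by a fixed chain of at most $2L$ halvings. At the first cell of the chain where an entry is certified, it belongs to one of the layer blocks constructed above. Each row or column uses $O(L^6)$ of these blocks. □

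### 4.2. Merging along alternating paths

Fix a layer, and write its blocks as $Q=A_Q\times B_Q$. A set of *turns* is a set of entries of these blocks such that, within each block, no two turns share a row or a column.

For a turn $e=(p,q)\in Q$, let $q^+$ be the column of the next turn in row $p$. Let $p^-$ be the row of the previous turn in column $q$. Define

$$A(e)=\{x\in A_Q:X_{xq^+}=1\},\qquad B(e)=\{y\in B_Q:X_{p^-y}=1\}.$$

A condition is omitted when the turn in question does not exist.

**Lemma 4.3 (Merging).** *The turns can be partitioned into at most $4n$ sets $\Gamma$ such that the turns of each $\Gamma$ lie in distinct cells, and the block*

$$\Big(\bigcup_{e\in\Gamma}A(e)\Big)\times\Big(\bigcup_{e\in\Gamma}B(e)\Big)$$

*is all-ones.*

*Proof.* From a turn, go to the next turn in its row, and from there to the next turn in its column. This partial map is injective and increases both coordinates, so it splits the turns into paths. A path ends either at the last turn of a row, or at a turn whose row successor is the last turn of a column. Hence there are at most $2n$ paths. Split each path into its even and its odd positions.

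Consider consecutive turns $e_s=(p_s,q_s)$ of a path, for $0\le s\le t$ with $t\ge2$. They lie in cells $I_s\times J_s$ with $I_0<I_1<\cdots$ and $J_0<J_1<\cdots$. The intermediate turns are $f_s=(p_s,q_{s+1})\in I_s\times J_{s+1}$. It suffices to show that $A(e_0)\times B(e_t)$ and $A(e_t)\times B(e_0)$ are all-ones.

Let $x\in A(e_0)$ and $y\in B(e_t)$. By definition, $X_{xq_1}=1$ and $X_{p_{t-1}y}=1$. For $1\le s<t$, tightness of $e_s$ shows that $X_{xq_s}=1$ implies $X_{xq_{s+1}}=1$. So $X_{xq_{t-1}}=1$, and tightness of $e_{t-1}$ gives $X_{xy}=1$.

Now let $x\in A(e_t)$ and $y\in B(e_0)$. The layer blocks are all-ones, so $X_{p_0y}=1$ and $X_{xq_t}=1$. Tightness of $f_s$ shows that $X_{p_sy}=1$ implies $X_{p_{s+1}y}=1$. So $X_{p_{t-1}y}=1$, and tightness of $f_{t-1}$ gives $X_{xy}=1$. □

It remains to choose the turns so that $A(e)$ and $B(e)$ are large. The difficulty is that the position of the next turn depends on the row $p$.

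**Lemma 4.4 (Choice of the turns).** *Let $k>0$. Suppose that each block $Q$ of a layer contains a nonempty set $E_Q$ with at least $k$ entries in each row and each column of $Q$. Suppose also that the sizes $|E_Q|$ differ by a factor of at most two. Put $E'=\bigcup_QE_Q$. Then some all-ones block contains $\gtrsim(k/n)|E'|$ entries of $E'$.*

*Proof.* Let $\alpha_Q(p)$ and $\beta_Q(q)$ be the fractions of $E_Q$ in row $p$ and in column $q$. Since $|E_Q|\ge k\max(|A_Q|,|B_Q|)$, both are at most $1/k$. Call $k\alpha_Q(p)\le1$ the *weight* of $p$ in $Q$. Put

$$T=64L+1,\qquad\kappa=\frac1{16L},\qquad\rho=\frac1{4T+12}.$$

*Step 1: regular rows.* Let $Q$ lie in the cell $I\times J$, and let $J=J^0\subset J^1\subset\cdots$ be the dyadic ancestors of $J$. For $p\in A_Q$, let $S_w$ be the total weight of $p$ in blocks lying after $J$ and within the columns $J^w$. The *class* of $(p,Q)$ is the least $w$ with $S_w\ge1$, or $\infty$ if there is none. The pair is *regular* if its class is $\infty$, or if its class is $w$ and $S_w\le T$.

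Its *marker* $\mu$ is the last column of $J^w$, with $\mu=n$ for class $\infty$. Its *window* consists of the entries of row $p$ in blocks after $J$, up to column $\mu$. The window of a regular pair has weight at most $T$. It has weight at least 1 if the class is finite.

Fix $p$ and a dyadic interval $D$. If $(p,Q)$ is irregular with $J^w=D$, then $J$ lies in the left half of $D$. Moreover, $p$ has weight less than 1 after $J$ in that half, and weight more than $T-1$ in the right half. All such blocks $Q$ together give $p$ weight less than 2, which is at most $2/(T-1)$ times its weight in the right half.

Summing over $D$ and $p$, the irregular pairs carry at most a fraction $2L/(T-1)=1/32$ of all the weight. Each block has total weight $k$, and the sizes $|E_Q|$ differ by a factor of at most two. So at most $|E'|/16$ entries lie in an irregular row of their block.

*Step 2: good rows and columns.* For $p,x\in A_Q$, say that $p$ *serves* $x$ if both pairs are regular, they have the same class, and $G_{p\mu}\le G_{x\mu}$ at their common marker. Call $x$ *good* in $Q$ if the rows serving it have $\alpha_Q$-measure at least $\kappa$.

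Within one class, the regular rows that are not good have measure less than $\kappa$, because they all serve the one among them with the largest $G_{x\mu}$. There are at most $L$ classes. Together with Step 1, this shows that at most $|E'|/8$ entries lie in a row that is not good in their block.

Treat the columns symmetrically, with weights $k\beta_Q(q)$, looking at blocks *before* $I$. The marker is now the first row of the relevant ancestor of $I$. At least $\frac34|E'|$ entries then have both a good row and a good column.

*Step 3: random turns.* Mark each entry $(p,q)$ of each block $Q$ independently, with probability $\pi_{pq}=\rho k\,\alpha_Q(p)\beta_Q(q)$. Within a block, the probabilities in one row or column sum to $\rho$ times its weight. The turns are the marked entries that are alone in their row and their column within their block.

Fix $(x,y)\in E_Q$ with a good row and a good column. Fix $p$ serving $x$ and $q$ serving $y$. We claim that

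$$\Pr\big(e=(p,q)\text{ is a turn},\ x\in A(e),\ y\in B(e)\big)\ge\tfrac12\rho^2\pi_{pq}. \tag{3}$$

The sequence $j\mapsto G_{xj}-G_{pj}$ is monotone, and it is nonnegative at $\mu$. There are two cases.

- The class is $\infty$, or the sequence is nonnegative on $[\mu,n]$. We then require that the window of $(p,Q)$ contain no mark.
- Otherwise, the class is finite and the sequence is nonnegative on $[1,\mu]$. We then require that the window contain exactly one mark, and that this mark be a turn.

In both cases, either $q^+$ does not exist or $G_{xq^+}\ge G_{pq^+}>0$. Thus $x\in A(e)$. Impose the analogous requirement on the window of $(q,Q)$, which gives $y\in B(e)$.

Let $F$ consist of $(p,q)$ and one entry from each window that must contain a mark. These entries lie in different blocks. Consider the event that all of $F$ is marked, and that no other entry is marked in the two windows, or in the row or column of a member of $F$ within its block. This event meets all the requirements.

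The forbidden entries have total probability at most $2\rho T+6\rho=\frac12$. So the event has probability at least $\frac12\prod_{f\in F}\pi_f$. The events for different $F$ are disjoint, and a window of finite class has total probability at least $\rho$. Summing over $F$ proves (3).

Now sum (3) over $p$, $q$ and $(x,y)$:

$$\mathbb E\sum_{\text{turns }e}\big|E'\cap(A(e)\times B(e))\big|\ \ge\ \tfrac38\rho^3\kappa^2k|E'|\ \gtrsim\ k|E'|.$$

Fix an outcome attaining this bound, and apply Lemma 4.3. One of its at most $4n$ sets $\Gamma$ carries a fraction $1/(4n)$ of the sum. Its turns lie in distinct cells, so no entry is counted twice. □

### 4.3. The approximation rate

**Theorem 4.1 (One large Boolean term).** *Let $E$ be any set of $\varepsilon n^2>0$ ones of an $n\times n$ QMM, with $n$ a power of two. Some all-ones block contains $\gtrsim\varepsilon^{3/2}|E|$ entries of $E$.*

*Proof.* Choose $r\lesssim\varepsilon^{-1/2}$ so that the blocks of Lemma 4.1 cover at least half of $E$. Assign each covered entry of $E$ to one of these blocks, and then to a layer block by Lemma 4.2. Let $S$ be the number of pairs (row, layer block) and (column, layer block) in use. Then $S\lesssim nr$.

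Some layer receives a set $E_1$ with $|E_1|\gtrsim|E|$. Put $k=|E_1|/(2S)\gtrsim\varepsilon^{3/2}n$. While some row or column of a block holds a positive number of entries smaller than $k$, delete these entries. At most $kS=|E_1|/2$ entries are deleted.

Shrink each block to its surviving rows and columns; the result is still a layer. Keep only the blocks whose numbers of surviving entries lie in one dyadic range, chosen to retain the most entries. These blocks hold $\gtrsim|E|$ entries, and Lemma 4.4 applies. □

**Theorem 4.2 (Boolean approximation rate).** *There is an absolute constant $C$ such that every QMM $X$, of any size, satisfies*

$$\mathrm{Err}_{\mathbb B}(X,R)\le C\,R^{-2/3}(\log_2R)^C\qquad(R\ge2).$$

*Proof.* Let $0<\varepsilon\le1/2$. First let $X$ be $n\times n$, with $n$ a power of two. Apply Theorem 4.1 repeatedly to the uncovered ones. While more than $\varepsilon n^2$ remain, each step covers a fraction $\gtrsim\varepsilon^{3/2}$ of them. So $\lesssim\varepsilon^{-3/2}\log(1/\varepsilon)$ all-ones blocks leave at most $\varepsilon n^2$ ones uncovered.

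For general $X$, replace the rows by representatives using Lemma 2.1. Then do the same for the columns of the result. This changes at most $2\varepsilon NM$ entries. It gives a QMM $X'$ with at most $P=O(\varepsilon^{-2})$ distinct rows and at most $P$ distinct columns. Let $\mu_a$ and $\nu_b$ be their frequencies.

Let $n$ be a power of two in $[2P,4P)$. Form an $n\times n$ QMM by repeating row $a$ at least $\lceil P\mu_a\rceil$ times and column $b$ at least $\lceil P\nu_b\rceil$ times. Cover it as above. Transfer each block to $X'$ by including every row and every column that has a copy in the block.

A pair $(a,b)$ of value one that remains uncovered accounts for at least $n^2\mu_a\nu_b/16$ uncovered entries of the square matrix. So the error on $X'$ is at most $16\varepsilon$, and the error on $X$ is at most $18\varepsilon$. Since $n=O(\varepsilon^{-2})$, the number of terms is $\varepsilon^{-3/2}$ times a factor polylogarithmic in $1/\varepsilon$. Solving for $\varepsilon$ finishes the proof. □

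## 5. Optimality and comparison with linear decompositions

Both lower bounds use the point–line grid of Elekes [17]. For $t\ge2$, let $X_t$ have rows $(a,b)\in[t]\times[2t^2]$, columns $(s,c)\in[t]\times[t^2]$, and entries

$$\mathbf 1[\,b\ge as+c\,].$$

Thus $NM=2t^6$. This matrix is a mixture of two nonnegative sources, quantized at $1/2$. Its row factors are $(b+\frac12,\ t+1-a)$, and its column factors are $(1,s)/\big(2((t+1)s+c)\big)$.

For the Boolean bound, the obstacle is that many terms may share the same false positives. We limit this sharing by counting divisors.

**Theorem 5.1 (Boolean lower bound).** *Let $D$ be the largest number of divisors of an integer in $[t^2]$, and let $h=\lfloor\sqrt D\rfloor+1$. If $R\le t^3/(8h)$, then $\mathrm{Err}_{\mathbb B}(X_t,R)>1/(8t^2)$.*

*Proof.* Suppose that a union of $R$ blocks makes at most $t^4/4$ errors. An *incidence* is an entry with $b=as+c$. There are $t^4$ incidences.

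Call an incidence *clean* if it is covered, its row has no false positive with the same $s$, and its column has no false positive with the same $a$. Each error spoils at most two incidences, so at least $t^4/2$ are clean. Assign each clean incidence to one block covering it.

Two incidences assigned to the same block and having the same $s$ share their column. Otherwise, the column with the larger $c$ would give a false positive in the row of the other incidence. Similarly, two with the same $a$ share their row.

In each block, discard for every $s$ the $h$ incidences with the smallest $a$, and for every $a$ the $h$ incidences with the smallest $s$. At least $t^4/2-2htR\ge t^4/4$ incidences remain.

Let a remaining incidence have parameters $(a',s)$. Its block was assigned $h$ incidences in the same column with $a<a'$, and $h$ incidences in the same row with $s'<s$. Take the row $(a,b)$ of one of the former and the column $(s',c')$ of one of the latter. They meet inside the block, and

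$$b-as'-c'=-(a'-a)(s-s')<0.$$

So this entry is a false positive.

The false positive and the divisor $a'-a$ of $|b-as'-c'|\le t^2$ determine all three incidences. Each false positive therefore arises at most $D$ times. Their number is at least $h^2t^4/(4D)>t^4/4$, a contradiction. □

**Theorem 5.2 (Lower bound for the SVD).** *If $R+3\le t^2/12$, then $\mathrm{Err}_{\mathbb R}(X_t,R)\ge1/(64\pi^2t)$.*

*Proof.* Put $T=t^2$ and $g=b-as-c$. For $b\in[T]$, add the rows $(a,b)$ and $(a,b+T)$. The resulting entries are

$$\lfloor g/T\rfloor+2=g/T+2-\{g/T\},$$

where $\{\cdot\}$ is the fractional part. The matrix $g/T+2$ has rank at most 3. Adding rows in pairs at most doubles a squared Frobenius norm. So, for any $Y$ of rank at most $R$, the matrix $\Psi=\{g/T\}$ is within squared distance $2\|X_t-Y\|_{\mathsf F}^2$ of a matrix of rank at most $R+3$.

Discrete Fourier transforms in $b$ and $c$ show that $\Psi$ is unitarily equivalent to $\bigoplus_{\xi=0}^{T-1}\lambda_\xi F_\xi$. Here

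$$F_\xi=\big(e^{-2\pi \mathrm i\,\xi as/T}\big)_{a,s\in[t]},\qquad|\lambda_\xi|=\frac1{2\sin(\pi\xi/T)}\quad(\xi\ne0).$$

Keep the at least $t/2$ indices with $t/2\le\xi\le t$. For these, $|\lambda_\xi|\ge t/(2\pi)$.

The large sieve inequality [18] states that, if the numbers $\theta_s$ are $\Delta$-separated modulo 1, then the matrix $(e^{2\pi \mathrm i a\theta_s})_{a\in[t],s}$ has squared operator norm at most $t+1/\Delta$. Here $\Delta=\xi/T$, so $\|F_\xi\|^2\le3t$.

The retained matrices $F_\xi$ have total squared Frobenius norm at least $t^3/2$. Removing $R+3$ singular values leaves at least $t^3/2-3t(R+3)\ge t^3/4$. By the Eckart–Young theorem, $2\|X_t-Y\|_{\mathsf F}^2\ge t^5/(16\pi^2)$. Divide by $2NM=4t^6$. □

**Corollary 5.1 (Worst-case rates).** *Over all QMMs, and also over all quantized mixtures of two nonnegative sources, the worst-case errors with $R$ terms are those of Table 1.*

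| Decomposition | Factor entries | Sum | Worst-case error |
|---|---|---|---|
| SVD | $\mathbb R$ | $+$ | $\Theta(R^{-1/2})$ |
| NMF | $\mathbb R_+$ | $+$ | $\Theta(R^{-1/2})$ |
| Binary | $\{0,1\}$ | $+$ | $\Theta(R^{-1/2})$ |
| Boolean | $\{0,1\}$ | OR | $R^{-2/3+o(1)}$ |

*Table 1: Approximation rates for quantized Monge mixtures.*

*Proof.* The first three rates follow from (1), Lemma 2.1, and Theorem 5.2 with $t=\lceil\sqrt{12(R+3)}\,\rceil$. The last follows from Theorems 4.2 and 5.1, because the divisor bound $D=t^{o(1)}$ allows $t=R^{1/3+o(1)}$. □

The separation also holds on a single matrix. On $X_t$, an error below $1/(64\pi^2t)$ requires real rank $\Omega(t^2)$, while $t^{3/2}(\log t)^{O(1)}$ Boolean terms attain it.

## 6. Conclusions

For factors in $[0,1]$, a Boolean decomposition matches NMF within a factor arbitrarily close to 2, after an almost polynomial increase of the rank. On quantized Monge mixtures, it has a strictly better worst-case exponent than every linear decomposition, including the SVD. The expectation that unconstrained factors must compress better is therefore false for a basic class of 1-bit data.

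Three questions remain. We do not know whether polynomially many terms suffice in Theorem 3.1, or whether the bound on the factor entries can be removed there. We have not determined the Boolean rate for mixtures of many sources without a common order. Finally, the construction of Section 4 uses the unquantized matrix $G$, and it would be useful to achieve the same rate efficiently from $X$ alone.

## Appendix A. Proof of Lemma 4.1

We follow the random sampling method for cuttings [19]. If $r\ge n$, take single entries as blocks. So assume $r<n$.

**Claim.** *Consider a $\nu\times m$ QMM with $\nu,m\le n$. Its rows can be partitioned into at most $4r^2$ groups, each with $\lesssim m/r$ "open" columns. Moreover, all-ones blocks with $\sum(|A|+|B|)\lesssim\nu+mr$ cover every one whose column is not open for the group of its row.*

*Proof of the claim.* Subtract small generic positive constants from the columns of $G$. We may then assume that the entries in each row are distinct and nonzero.

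Let $\Lambda$ be a nonempty set of at most $t$ columns. The *type* of a row consists of three items: the set of columns of $\Lambda$ where it is positive; the column $\lambda^+\in\Lambda$ with the smallest positive entry; and the column $\lambda^-\in\Lambda$ with the largest negative entry. Dummy columns with values $\pm\infty$ are used when needed.

There are at most $4t^2$ types. Indeed, the entries of two columns change order at most once as the row index increases. So each choice of $\lambda^+$ is compatible with at most $t$ positive sets, and the dummy with only one. The same holds for $\lambda^-$. For a fixed positive set, neither $\lambda^+$ nor $\lambda^-$ returns to an earlier value. The number of types is thus at most $2(t^2+1)$.

Group the rows by type. A column is *closed* for a group if its entry is at least that of $\lambda^+$ in both the first and the last row of the group, or at most that of $\lambda^-$ in both. By monotonicity, the same inequality holds throughout the group, so $X$ is constant there in that column. The other columns are *open*. No column of $\Lambda$ is open.

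Draw $r$ columns independently and uniformly. At stage $t=1,2,4,\dots,r$, let $\Lambda$ consist of the first $t$ draws. An open set is determined by two rows and two columns, so there are at most $(n+1)^4$ candidates. By a union bound, with probability at least $3/4$, every group at every stage $t$ has at most $6(m/t)\ln(n+1)$ open columns. By Chernoff's bound, we may also require that each such open set receive at most $36\ln(n+1)$ of the next $t$ draws. Fix an outcome with both properties.

Within a group $P$ of stage $t$, the type at stage $2t$ is determined by the type relative to $\lambda^+$, $\lambda^-$ and the new draws that are open for $P$. So $P$ meets $\lesssim1$ groups $P'$ of stage $2t$. For each of them, form a block with rows $P\cap P'$. Its columns are those that are open for $P$, closed for $P'$, and equal to one on $P'$. Start with an initial stage that has a single group, for which all columns are open.

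A one is covered at the first stage at which its column is closed. The blocks formed between stages $t$ and $2t$ have at most $\nu$ rows and $\lesssim t^2(m/t)$ columns in total. Summing over the stages proves the claim.

Apply the claim to $X$. The resulting blocks have total size $\lesssim nr$. A group with $\nu_P$ rows leaves a submatrix with $\lesssim n/r$ open columns. Apply the claim to the transpose of this submatrix. This adds blocks of total size $\lesssim n/r+\nu_Pr$, and it leaves $\lesssim(n/r)(\nu_P/r)$ ones uncovered. There are at most $4r^2$ groups, and $\sum_P\nu_P=n$. Hence the total size is $\lesssim nr$, and $\lesssim n^2/r^2$ ones remain uncovered. □
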